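# Maximum Cuts, Arithmetic-Harmonic Cuts and Hierarchical Clustering Revenue: Approximation Schemes for Power-Law Kernels on Any Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering objectives are commonly evaluated on weights obtained by applying a kernel to pairwise distances. The arithmetic-harmonic cut uses two kernels at once, the distance and its reciprocal, and is APX-hard for unrestricted weights. Call a positive kernel *tame* if changing its argument by a factor of at most two changes its value by a bounded factor. Every positive or negative power is tame. We prove that, for a fixed tame kernel on an arbitrary finite metric, all partitions into a fixed number of parts are represented by a list of constant length, with error an arbitrarily small fraction of the total weight. A randomised algorithm finds this list in time almost linear in the size of the distance matrix. For such weights we obtain efficient randomised approximation schemes for the arithmetic-harmonic cut, maximum cut, maximum bisection and the Moseley–Wang revenue of a hierarchical clustering. No assumption on dimension, density or spread is needed. Conversely, a kernel that is not tame can imitate every graph, and under a mild computability condition its maximum cut problem is NP-hard to approximate beyond a constant factor.

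## Introduction

A good clustering separates distant objects and keeps similar objects together. Rizzi, Mahata, Mathieson and Moscato [1] expressed both aims in the Arithmetic-Harmonic Cut (AH-Cut). Its value is the sum of the distances across a bipartition, multiplied by the sum of the reciprocal distances within the parts. They proved it APX-hard and used a heuristic to apply it to biological data.

Their hard instances violate the triangle inequality by an unbounded factor. The correlation distance used in their experiments, however, is proportional to the square of a metric. This leaves open whether the objective is hard to approximate on the data for which it was designed.

The first factor of the objective is Metric Max-Cut, which has an approximation scheme [2] because a matrix of distances behaves like a dense graph. Reciprocal distances do not behave in this way. Their weight may sit on nearest neighbours, on distant pairs, or on many scales at once. AH-Cut therefore raises a more general question: does the triangle inequality help when distances are turned into *similarities*?

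We show that it does for every tame kernel. Fix such a kernel, a number k of parts and an accuracy ε. For any n-point metric, a randomised algorithm using n^{2+o(1)} operations finds a bounded number of partitions with the following property. Every partition into k parts agrees with one of them in all its part sizes, up to εn, and in all weights within and between parts, up to ε times the total weight. The approximation schemes follow by searching this list.

### Related Approximation Schemes and Decompositions

**Dense and Metric Instances.** Partitioning problems have additive approximation schemes on dense graphs [3–5]. The closest predecessor of our result is the work of Fernandez de la Vega, Karpinski, Kannan and Vempala [6] on *core-dense* weights, which include positive powers of metrics. Regularity methods also cover graphs of low threshold rank and related classes [7,8], and pliability [9] unifies dense classes with sparse classes such as planar graphs. For partition functions of dense and low threshold rank models, see [10].

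Negative powers need not be dense or sparse in these senses. Consider the points 1,…,n with weights 1/|u−v|. For fixed γ>0, intervals of length n^{1−γ} have conductance O(γ), so the threshold rank is polynomial in n. Yet every subgraph carrying half of the weight has Ω(n^{3/2}) edges.

**Hierarchical Objectives.** Moseley and Wang [11] introduced the revenue of a hierarchy. For general similarities it has a 0.585-approximation [12], and Charikar *et al.* [13] studied constant factors for Euclidean data. Vainstein *et al.* [14] gave a scheme for instances in which a constant fraction of the weights are not small, and for certain metric instances that reduce to this case. We use their idea of replacing a hierarchy by a sketch of bounded size. Azar and Vainstein [15] gave a scheme for the dissimilarity objective, in which the weights are the metric distances themselves.

**Tree Approximations of Metrics.** We adapt the random partitions of Călinescu, Karloff and Rabani [16] and their analysis by Fakcharoenphol, Rao and Talwar [17], which gives expected stretch O(log n). Constant average stretch is known when pairs are weighted equally [18] or by their distance [19]. Here the stretch must be controlled under weights that may strongly favour close pairs. Conditions similar to tameness appear in work on density estimation and linear algebra for Euclidean kernels [20,21].

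### Outline of the Paper

We first show that, after a small fraction of the weight is discarded, a tame kernel matrix is dominated by a tree-structured matrix of comparable total weight (Theorem 3). We then give a dynamic program for arbitrary matrices dominated by a tree, which yields the main result (Theorem 7). Theorems 8–10 give the approximation schemes, and Theorem 11 treats kernels that are not tame. Running times are verified in Materials and Methods.

### Preliminaries

**Notation and Problem Definitions.** Let (V,d) be a metric space on n≥2 points. A *kernel* is a function κ:(0,∞)→(0,∞). It is *K-tame* if

$$\kappa(s)\le K\kappa(s')\qquad\text{whenever }1/2\le s/s'\le 2,$$

and *tame* if this holds for some K. By iteration, κ(s)≤K^iκ(s′) whenever 2^{−i}≤s/s′≤2^i. Sums, positive multiples and reciprocals of K-tame kernels are K-tame. Examples of tame kernels are s^p for every real p, and 1/(1+s²).

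Put w_{uv}=κ(d(u,v)) for u≠v, and w_{uu}=0. For a matrix A, write A(X,Y)=Σ_{u∈X,v∈Y}A_{uv}. The total weight is W=w(V,V). Pairs are ordered unless we write u<v or say otherwise.

> **AH-Cut** (on complete graphs)
> *Instance:* A positive weight ω_{uv} for every unordered pair of V.
> *Goal:* Find a bipartition maximising the product of Σω_{uv} over separated unordered pairs and Σ1/ω_{uv} over the other unordered pairs.

A *hierarchy* T is a rooted tree with leaf set V. We identify each node with its *cluster*, the set of leaves below it. The smallest cluster containing u and v is T_{uv}.

> **Max-Revenue**
> *Instance:* Similarities w_{uv}.
> *Goal:* Find a binary hierarchy T maximising Σ_{u<v}w_{uv}(n−|T_{uv}|).

A *tree matrix* on T is a nonnegative matrix U with zero diagonal such that U_{uv} depends only on T_{uv}. We write ‖U‖=U(V,V).

**Summaries.** A *labelling* is a map x:V→{1,…,k}, and x[a] denotes the possibly empty set of points with label a. Let A¹,…,A^t be matrices. A *summary with error E* is a list L of labellings with multiplicities N(z), for which there is a map φ from all labellings to L such that N(z)=|φ^{−1}(z)| and

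$$\bigl|A^j(x[a],x[b])-A^j(z[a],z[b])\bigr|\le E\qquad\text{for all }x,j,a,b,\text{ where }z=\varphi(x).$$

**Approximation and Parameterized Complexity.** The input has Θ(n²) entries. *Almost linear time* means

$$n^2\exp\bigl(O(\sqrt{\log n}\,\log\log n)\bigr)$$

operations, where the implied constant may depend on K, k, t and ε. This is at most f(K,k,t,ε)·n^{2+o(1)} for some function f, so it is a fixed-parameter running time. A *randomised approximation scheme* returns, with probability at least 2/3, a solution of value at least 1−ε times the optimum.

## Results and Discussion

### The Tree Structure of Tame Kernels

We build a random hierarchy T from the top down, without reference to the kernel. A cluster Q with at least two points and diameter Δ is divided as follows.

1. Choose c₀∈Q with as many points of Q as possible within distance Δ/16.
2. Form a sequence of centres consisting of c₀ followed by a uniformly random permutation of Q.
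3. Independently choose R uniformly from [Δ/8,Δ/4].
4. Assign each point of Q to the first centre within distance R. The nonempty classes are the children of Q.

Every child has diameter at most Δ/2. Let d_T(u,v) be the diameter of T_{uv}. Then d_T is an ultrametric and d_T≥d.

A pair of distinct points of Q has *type i in Q* if

$$2^{-i-1}\Delta<d(u,v)\le 2^{-i}\Delta .$$

It is *far in Q* if its type is at most 3, that is, if d(u,v)>Δ/16. Let w_i(Q) and w_far(Q) be the total weights of the type i pairs and of the far pairs. Diameters at least halve from parent to child, so a pair has any given type in at most one cluster. Thus, for every outcome,

$$\sum_Q w_i(Q)\le W,\qquad \sum_Q w_{\rm far}(Q)\le 4W. \tag{1}$$

Two lemmas describe a single division.

**Lemma 1.** *The number of pairs separated by the division of Q is at most four times the number of far pairs in Q.*

*Proof.* Suppose fewer than half of the points of Q lie within Δ/16 of c₀. By the choice of c₀, every point is then far from more than half of Q, and the claim follows.

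Otherwise, let C be the class of c₀. Each point of Q∖C is at distance more than Δ/8 from c₀, so it is far from every point within Δ/16 of c₀. This gives at least |Q∖C||Q|/2 far pairs. Every separated pair has an endpoint outside C, so at most 2|Q∖C||Q| pairs are separated. ∎

**Lemma 2.** *Let κ be K-tame and let i≥4. The expected weight of the type i pairs separated by the division of Q is at most*

$$2^{3-i}\Bigl(\bigl(2+(i+1)\ln K\bigr)\,w_i(Q)+w_{\rm far}(Q)\Bigr).$$

*Proof.* Fix u∈Q. Let b≥1 be the number of points of Q within Δ/16 of u, and let F=|Q|−b be the number far from u.

Let (u,v) have type i. Rank the points c∈Q in increasing order of min{d(c,u),d(c,v)}, breaking ties arbitrarily. If the pair is separated, then the first centre within R of either endpoint is within R of exactly one.

For a fixed centre, the probability of being within R of exactly one endpoint is at most 8d(u,v)/Δ≤2^{3−i}. This probability is zero for the first b ranks, since those centres lie within Δ/16 of one endpoint and hence within Δ/8 of both. For the centre of rank j in the random permutation to be responsible, it must also precede all centres of lower rank. That event has probability 1/j and is independent of R. Counting c₀ separately, we get

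$$\Pr[u,v\text{ are separated}]\le 2^{3-i}\Bigl(1+\sum_{j=b+1}^{|Q|}\frac1j\Bigr)\le 2^{3-i}\bigl(1+\ln(1+F/b)\bigr).$$

The logarithm is large only if u has many far neighbours, and we charge it to them. Put θ=K^{i+1}. By concavity,

$$\ln(1+F/b)\le\ln(1+\theta)+\frac{F}{b\theta}\le 1+(i+1)\ln K+\frac{F}{b\theta}.$$

Let w_i(u) and w_far(u) be the weights of the type i pairs and of the far pairs in Q that start at u. There are at most b pairs of the first kind and exactly F of the second. By tameness, each pair of the first kind weighs at most θ times any pair of the second. Hence

$$w_i(u)\,\frac{F}{b\theta}\le w_{\rm far}(u).$$

Multiplying the probability bound by w_{uv} and summing over v and u proves the lemma. ∎

**Theorem 3.** *For every finite metric, the random hierarchy T has the following properties for every K-tame kernel κ.*

*(a) In every outcome, Σ_{u≠v}κ(d_T(u,v))≤16K⁴W.*

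*(b) For every integer ℓ≥4, the pairs with d_T(u,v)≥2^ℓ d(u,v) have expected total weight at most*

$$2^{4-\ell}\bigl(6+(\ell+2)\ln K\bigr)W.$$

*Proof.* A pair separated at Q contributes κ(Δ) to the sum in (a), and κ(Δ) is at most K⁴ times the weight of any far pair in Q. By Lemma 1, the contribution of Q is at most 4K⁴w_far(Q). Now apply (1).

The pairs in (b) are exactly those that have type at least ℓ in the cluster whose division separates them. Apply Lemma 2 to each cluster, conditioning on the earlier divisions. By (1), the pairs separated while of type i have expected weight at most 2^{3−i}(6+(i+1)ln K)W. Summing over i≥ℓ gives (b). ∎

Neither bound depends on n.

### Matrices Dominated by a Tree

Theorem 3 controls the magnitudes of the weights only up to a constant factor. Within that factor they may be arbitrary, and each point may carry weight at many levels of the tree. We therefore consider arbitrary real matrices A¹,…,A^t satisfying

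$$|A^j_{uv}|\le U_{uv}\qquad\text{for all }j,u,v, \tag{2}$$

where U is a tree matrix on a given hierarchy T. We may assume that T is binary, by refining it without changing U. Since U is symmetric, we may also assume, at the cost of doubling t, that the family is closed under transposition.

The first step is the classical balancing of a tree (compare [22]).

**Lemma 4.** *There is a binary hierarchy H of height h=O(log n) with the following property. For every cluster X of H, the set V∖X is the disjoint union of two sets, possibly empty, such that for each of them U has the form U_{uv}=α_uβ_v, with α,β≥0, for u in X and v in that set.*

*Proof.* A *piece* is a set Q∖Q′, where Q is a cluster of T and Q′ is either empty or a cluster properly contained in Q. For u in this piece, U_{uv} is independent of u when v∉Q, and independent of v when v∈Q′. It therefore suffices to build H from pieces.

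To split a cluster Q of T with at least two points, descend through larger children until first reaching a cluster Q′ of size at most 2|Q|/3. Then |Q′|>|Q|/3. Split Q into Q′ and Q∖Q′.

Any other piece Q∖Q′ is the union of the clusters S₁,…,S_m that hang, in order, from the path between Q and Q′. Every union of consecutive S_i is a piece. Choose i so that the union before S_i and the union after S_i each contain at most half of the points. Detach these unions by at most two splits, and then split S_i as above unless it is a singleton.

Within three levels, every piece becomes a singleton or shrinks to at most 2/3 of its size. ∎

An *interface* is a pair (X,Y) with X a cluster of H and Y⊆V∖X. We show that a bounded number of linear measurements of X controls its interaction with Y. The sampling estimate is of the kind used by Frieze, Kannan and Vempala [23].

**Lemma 5.** *Let 0<η<1 and r=⌈(t/η)⁴⌉. For each interface (X,Y) one can sample at most 2tr vectors τ∈ℝ^X with ‖τ‖₁≤1, called tests, with the following property. There is a nonnegative random variable E(X,Y), of expectation at most 2ηU(X,Y), such that every ξ∈[−1,1]^X with |⟨τ,ξ⟩|≤η for all tests satisfies*

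$$\sum_{v\in Y}\Bigl|\sum_{u\in X}A^j_{uv}\xi_u\Bigr|\le E(X,Y)\qquad\text{for all }j.$$

*Proof.* Split Y according to Lemma 4. Parts on which U vanishes can be ignored. On a remaining part Y′, normalise so that Σ_uα_u=1. Then Σ_{v∈Y′}β_v=U(X,Y′).

Fix j. For β_v>0, define τ_v(u)=A^j_{uv}/β_v, so that |τ_v(u)|≤α_u. Draw r points of Y′ independently from the distribution π(v)=β_v/U(X,Y′), and take their vectors τ_v as tests.

Let G=Σ_vπ(v)τ_vτ_v^⊤, let Ĝ be the corresponding sample average, and put

$$g_j=\sum_{u,u'\in X}|G_{uu'}-\widehat G_{uu'}|.$$

The entry Ĝ_{uu′} has mean G_{uu′} and standard deviation at most α_uα_{u′}/√r. Hence 𝔼g_j≤r^{−1/2}, and 𝔼√g_j≤η/t.

For every ξ as in the statement, the Cauchy–Schwarz inequality gives

$$\sum_v\pi(v)|\langle\tau_v,\xi\rangle|\le\sqrt{\xi^\top G\xi}\le\sqrt{\xi^\top\widehat G\xi+g_j}\le\eta+\sqrt{g_j}.$$

Take E(X,Y) to be the sum of U(X,Y′)(η+Σ_j√g_j) over the at most two parts. ∎

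A direct dynamic program would record, at each cluster, the tests of all its ancestors. With O(log n) ancestors and precision of order 1/log n, this allows n^{O(log log n)} states. We reduce the count by grouping the levels into bands and recording just one family of tests for each higher band. States are trimmed by rounding, as in [24].

**Lemma 6.** *Fix k, t and 0<η<1. Given T, U and matrices satisfying (2), a randomised algorithm computes in almost linear time a list with multiplicities, of length bounded in terms of k, t and η. With probability at least 5/6, this list is a summary with error 50η‖U‖.*

*Proof.* Take H from Lemma 4, and put σ=⌈√h⌉ and δ=η/h.

*Bands.* A cluster of H is a *checkpoint* if it is a leaf or its depth is divisible by σ. For C≠V, let C⁺ be its nearest proper ancestor that is a checkpoint. The *band* of an internal checkpoint P consists of the clusters C with C⁺=P. The checkpoints in this band partition P, and we call them the *cells* of P.

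We use two families of interfaces:

- for each cluster X≠V, the *sibling interface* (X,X′), where X′ is the sibling of X;
- for each checkpoint B≠V, the *band interface* (B,B⁺∖B).

Every pair of distinct points lies in X×Y for exactly one interface (X,Y) of each family. Sample tests for all these interfaces using Lemma 5. The sum of the variables E(X,Y) has expectation at most 4η‖U‖. By Markov's inequality, with probability at least 5/6,

$$\sum_{(X,Y)}E(X,Y)\le24\eta\|U\|. \tag{3}$$

We assume (3) from now on.

*Signatures.* The following tests are *active* at an internal cluster C:

- the tests of the band interface of each checkpoint B with C⊆B≠V;
- if C is not a checkpoint, the tests of the sibling interface of each X with C⊆X⊊C⁺.

There are O(h/σ+σ)=O(√h) active tests. The *signature* of a labelling y of C consists of the integers

$$\left\lfloor\frac{\sum_{u\in y[a]}\tau(u)}{\delta\sum_{u\in C}|\tau(u)|}\right\rfloor\qquad\text{and}\qquad\left\lfloor\frac{A^j(y[a],y[b])}{\delta\,U(C,C)}\right\rfloor,$$

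for all active τ and all j,a,b. If a denominator is zero then so is the numerator, and that entry is omitted. Each entry takes O(1/δ) values, so the number of signatures is at most

$$M=\exp\bigl(O(\sqrt h\,\log(h/\eta))\bigr). \tag{4}$$

*The algorithm.* At a leaf, keep all k labellings, each with multiplicity one. At an internal cluster, form every union of one kept labelling from each child, multiplying their multiplicities. Keep one representative of each signature that occurs, and give it the total multiplicity of the unions with that signature.

Fix any labelling x of V. For a leaf C, let z_C be the restriction of x. For an internal cluster C with children C₁ and C₂, let z_C be the representative of z_{C₁}∪z_{C₂}. The multiplicities at the root count the preimages under the map x↦z_V. It remains to bound the error of this map.

*Drift of the tests.* If τ is active at C, then replacing z_{C₁}∪z_{C₂} by z_C changes the sum of τ over any label class by at most δΣ_{u∈C}|τ(u)|. Each point lies in at most h internal clusters. The changes at all clusters where τ is active therefore add up to at most δh‖τ‖₁≤η.

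For an internal checkpoint P, let x^P be the labelling of P formed by the union of z_B over its cells B. The preceding bound has two consequences for every label a.

(i) If B≠V is a checkpoint, then the difference between the indicators of z_B[a] and x[a]∩B satisfies the hypothesis of Lemma 5 for the band interface of B. Indeed, those tests are active at every internal cluster contained in B.

(ii) If X is in the band of P, then the difference between the indicators of z_X[a] and x^P[a]∩X satisfies that hypothesis for the sibling interface of X. Indeed, z_X is obtained from the restriction of x^P by replacements at non-checkpoint clusters C⊆X in this band, and those tests are active at all such C.

*The error.* Fix j,a,b and write A=A^j. At an internal cluster C, choosing the representative changes the total of A between labels a and b by at most δU(C,C). These bounds sum to at most δh‖U‖=η‖U‖. Expanding from the root to the leaves gives

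$$\Bigl|A(z_V[a],z_V[b])-\sum_{X\ne V}A(z_X[a],z_{X'}[b])\Bigr|\le\eta\|U\|.$$

Suppose X is in the band of P. Then so is X′. In the term for X, replace z_X and then z_{X′} by the restrictions of x^P. By (ii) and Lemma 5, applied to A and then to A^⊤, the term changes by at most E(X,X′)+E(X′,X).

After these replacements, the terms belonging to the band of P sum to

$$\sum_{u,v\text{ in different cells of }P}A_{uv}\,\mathbf 1[x^P(u)=a]\,\mathbf 1[x^P(v)=b].$$

Replace x^P(u) by x(u), grouping the terms by the cell containing u. By (i) and Lemma 5, the change is at most Σ_BE(B,P∖B), where B ranges over the cells of P. Then replace x^P(v) by x(v), grouping by the cell containing v and using A^⊤. The same bound applies.

Every pair of distinct points lies in different cells of exactly one P, so the resulting expressions sum to A(x[a],x[b]). By (3), the total error is at most

$$\eta\|U\|+2\sum_{(X,Y)}E(X,Y)\le49\eta\|U\|.$$

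The event (3) does not involve x, so this holds for all x simultaneously.

Finally, merge root labellings whose tk² values A^j(z[a],z[b]) agree after rounding down to multiples of η‖U‖, adding their multiplicities. This leaves at most (2/η+2)^{tk²} labellings and adds at most η‖U‖ to the error. (If U=0, one labelling suffices.) ∎

Combining the two parts gives the main result.

**Theorem 7.** *Fix K, k, t and 0<ε<1. Let d be any n-point metric, let κ be K-tame, and let A¹,…,A^t be real matrices with |A^j_{uv}|≤w_{uv}. A randomised algorithm computes in almost linear time a list with multiplicities, of length bounded in terms of K, k, t and ε. With probability at least 2/3, this list is a summary with error εW whose map φ also changes the size of every label class by at most εn.*

*Proof.* We first ignore class sizes. Choose an integer ℓ≥4 with

$$2^{4-\ell}\bigl(6+(\ell+2)\ln K\bigr)\le\varepsilon/12,$$

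and construct the hierarchy T of Theorem 3. In every A^j, set to zero the entries with d_T(u,v)≥2^ℓ d(u,v). With probability at least 5/6, these pairs have total weight at most εW/2.

By tameness, the modified matrices are dominated by the tree matrix with off-diagonal entries U_{uv}=K^ℓκ(d_T(u,v)). Theorem 3(a) gives ‖U‖≤16K^{ℓ+4}W. Apply Lemma 6 with η=ε/(1600K^{ℓ+4}). With probability at least 5/6, it gives a summary of the modified matrices with error εW/2. Restoring the deleted entries changes the difference between the values of any two labellings by at most the deleted weight. The total error is therefore at most εW.

To control class sizes, add the constant c=W/(n(n−1)) to the kernel. This preserves K-tameness and doubles the total weight. Add to the family the matrix J with zero diagonal and all other entries equal to c. Since

$$\sum_bJ(x[a],x[b])=|x[a]|\,W/n,$$

the result just proved, used with accuracy ε/(2k), gives both guarantees. ∎

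### Approximation Schemes

In this section, ε′ denotes the accuracy with which Theorem 7 is applied. Instances of bounded size are solved by enumeration.

**Theorem 8.** *(a) For fixed K, AH-Cut has an almost linear time randomised approximation scheme on instances ω_{uv}=κ(d(u,v)), where d is a given metric and κ is K-tame.*

*(b) For fixed λ≥2, AH-Cut has a randomised approximation scheme using f(λ,ε)n³ operations on complete instances that satisfy ω_{uv}≤λ max{ω_{uy},ω_{yv}} for all distinct u,v,y.*

*Proof.* Assume n≥3. Let m=n(n−1)/2, S=Σ_{u<v}ω_{uv} and S′=Σ_{u<v}1/ω_{uv}. By the Cauchy–Schwarz inequality, SS′≥m²≥3m. A uniformly random bipartition separates any two distinct unordered pairs independently, each with probability 1/2. Its expected objective value is therefore

$$(SS'-m)/4\ge SS'/6.$$

Define A¹_{uv}=ω_{uv}/S and A²_{uv}=1/(ω_{uv}S′) for u≠v, with zero diagonals. The objective value divided by SS′ is

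$$A^1(x[1],x[2])\cdot\tfrac12\bigl(A^2(x[1],x[1])+A^2(x[2],x[2])\bigr).$$

Both factors lie in [0,1], and the maximum of the product is at least 1/6. A summary with error ε/12 preserves the product to within ε/6, so its best member is a (1−ε)-approximation.

For (a), the kernel κ/S+1/(κS′) is K-tame, dominates both matrices, and has total weight 4. Use ε′=ε/48.

For (b), put q=⌈log₂λ⌉, and let ρ(u,v) be the least integer power of two whose q-th power is at least ω_{uv}. Set ρ(u,u)=0. Then ρ(u,v)≤2max{ρ(u,y),ρ(y,v)}. Frink's lemma [25] states that for a symmetric function with this property, the shortest-path metric d satisfies ρ/4≤d≤ρ. We compute d in O(n³) operations and obtain

$$(d/2)^q\le\omega\le(4d)^q.$$

The kernel s↦(4s)^q/S+(2/s)^q/S′ is 2^q-tame, dominates both matrices, and has total weight at most 4·8^q. Use ε′=ε/(48·8^q). ∎

The centred correlation distance is half the squared Euclidean distance between the centred, normalised profiles. When these profiles are distinct, part (a) applies with K=4, whatever the number of genes. The hypotheses also pass to subsets, so the scheme applies at every division of the top-down procedure of [1].

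We next allow each pair u<v its own payoff table c_{uv}:{1,…,k}²→[−1,1], and put

$$\Phi(x)=\sum_{u<v}w_{uv}\,c_{uv}(x(u),x(v)).$$

**Theorem 9.** *Fix K and k, and let w be given by a K-tame kernel on a metric.*

*(a) In almost linear time one can compute a list of bounded length with multiplicities which, with probability at least 2/3, contains a labelling within εW of the maximum of Φ and satisfies*

$$\Bigl|\ln\sum_xe^{\beta\Phi(x)}-\ln\sum_{z\in L}N(z)e^{\beta\Phi(z)}\Bigr|\le\varepsilon|\beta|W\qquad\text{for all real }\beta.$$

*(b) If every table is nonnegative and has maximum entry 1, then maximising Φ has an almost linear time randomised approximation scheme. This includes Max-Cut and Max-k-Cut.*

*(c) Max-Bisection has an almost linear time randomised approximation scheme.*

*Proof.* Let A^{ab}_{uv}=w_{uv}c_{uv}(a,b) for u<v, with all other entries zero. Then Φ(x)=Σ_{a,b}A^{ab}(x[a],x[b]). With ε′=ε/k², Theorem 7 gives |Φ(x)−Φ(φ(x))|≤εW for every x. Both assertions of (a) follow.

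Under the hypothesis of (b), a random labelling has expected value at least W/(2k²). Thus (a), with a smaller ε, gives the multiplicative guarantee.

For (c), a random bisection has expected cut weight at least W/4. The image under φ of an optimal bisection loses at most ε′W, and its larger side has at most ε′n surplus points. Move that many points of least weighted degree from the larger side to the smaller. Their degrees sum to at most 2ε′W. It therefore suffices to take ε′=ε/12, rebalance every member of the list in this way, and return the best result. ∎

The same list lets us optimise an entire hierarchy. The reduction to a bounded sketch follows the idea of [14], and we include its proof.

**Theorem 10.** *For fixed K, Max-Revenue has an almost linear time randomised approximation scheme when the similarities are given by a K-tame kernel on a metric.*

*Proof.* Put γ=ε/24 and k=⌈5/γ⌉, and assume n≥1/γ. If the leaves of a binary hierarchy are permuted at random, then any given third point lies outside T_{uv} with probability 1/3. The optimum therefore satisfies OPT≥(n−2)W/6≥nW/12.

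A *sketch* S is a binary hierarchy on the labels 1,…,k. Let n_{ab}(x) be the number of points whose labels lie in S_{ab}, where S_{aa}={a}. Define

$$g_S(x)=\frac12\sum_{a,b}w(x[a],x[b])\bigl(n-n_{ab}(x)\bigr).$$

Replace each leaf a by any binary hierarchy on x[a], removing empty leaves and suppressing nodes with one child. The resulting hierarchy has revenue at least g_S(x).

Now let T be an optimal hierarchy. Call a cluster *large* if it has more than γn points, and *small* otherwise. The large clusters form a subtree with fewer than 1/γ leaves. This subtree divides into fewer than 2/γ downward paths, on each of which the last node has zero or two large children and every other node has exactly one.

The small children of large clusters partition V, and we gather them into groups. A small child of the last node of a path forms its own group. Along each path, collect the other small children into consecutive groups of at most 2γn points, each having at least γn points except possibly the last. There are at most 2/γ+1/γ+2/γ≤k groups. Let x label each point by its group.

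Replace each group by one leaf, and merge the consecutive nodes from which it hangs. After adding leaves for unused labels, this gives a sketch S. Merging enlarges any cluster by at most 2γn points, and each group has at most 2γn points. Hence

$$n_{x(u)x(v)}(x)\le|T_{uv}|+2\gamma n\qquad\text{for all }u\ne v,$$

and so g_S(x)≥OPT−γnW.

Apply Theorem 7 to the matrix w with ε′=γ/k². Passing from x to φ(x) changes each w(x[a],x[b]) by at most ε′W and each n_{ab} by at most kε′n. It therefore changes g_S by at most k²ε′nW=γnW. Maximising g_S(z) over the boundedly many sketches S and list members z gives revenue at least OPT−2γnW≥(1−ε)OPT. ∎

### Hardness Without Tameness

For every kernel that is not tame, the triangle inequality places essentially no restriction on the graphs that can occur.

**Theorem 11.** *Let κ be a kernel that is not tame.*

*(a) For every graph G and every integer N≥1, there is a metric on V(G) whose kernel weights, after a common rescaling, equal 1 on the edges of G and are at most 1/N on all other pairs.*

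*(b) Suppose that, in time polynomial in N, one can compute positive rationals s,s′ within a factor of two of each other such that κ(s)≥Nκ(s′). Then, given a metric, it is NP-hard to find a cut whose kernel weight is within any fixed factor greater than 16/17 of the maximum.*

*Proof.* Since κ is not tame, there are s,s′ within a factor of two of each other with κ(s)≥Nκ(s′). Give the edges of G length s and all other pairs length s′. This is a metric, and dividing the weights by κ(s) proves (a).

For (b), take N=n³. The rescaled weight of every cut then differs from its size in G by at most 1/n. The claim follows from Håstad's theorem [26] that Max-Cut is NP-hard to approximate within any fixed factor greater than 16/17. ∎

Part (b) applies to the kernels e^{−s} and e^{−s²}, with s=N and s′=2N.

### Conclusion

The APX-hardness of AH-Cut on complete graphs depends on unbounded violations of the triangle inequality. On metric data, including correlation data, the problem has an almost linear time randomised approximation scheme. The reason applies well beyond this objective: under any tame kernel, nearly all of the weight is dominated by a tree matrix of comparable total weight, and all partitions into a bounded number of parts can then be summarised at once.

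The error in Theorem 7 is additive, so it gives no multiplicative guarantee for minimisation objectives, such as Normalized-Cut, whose optimum may be very small. The constants are also too large for the algorithm to be practical as it stands. It would be useful to reduce them, and to determine whether f(ε)n² operations suffice for a fixed tame kernel.

## Materials and Methods

We count arithmetic operations, comparisons, roundings, kernel evaluations and draws of uniform random numbers at unit cost. The distance matrix is given explicitly.

**Constructing the Hierarchy.** For each point, maintain a balanced search tree, with subtree counts, of its distances to the other points of its current cluster. The diameter of Q and the centre c₀ can then be found in O(|Q| log n) operations. There are fewer than n internal clusters, and each pair is deleted from the search trees only once.

During assignment, every centre that a point passes over forms a far pair with that point. A pair is far in at most four clusters, so all assignments together take O(n²) operations. Thus T and d_T are computed in O(n² log n) operations, regardless of the ratio between the largest and smallest distances.

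**Computing the Summary.** The hierarchy H and all tests can be constructed in O(n²) operations for fixed parameters. Store with each kept labelling its exact values A^j(y[a],y[b]).

At a cluster with children C₁ and C₂, there are O(M²) unions to examine, where M is given by (4). The cross terms of one union take O(|C₁||C₂|) operations. Its active tests take O((|C₁|+|C₂|)√h) operations, and equal signatures are identified by sorting. Since the products |C₁||C₂| sum to n(n−1)/2 over the hierarchy, the total is at most n²M²(log n)^{O(1)}. As h=O(log n), this is almost linear time. The final searches in Theorems 8–10 examine a bounded number of candidates, each in O(n²) operations.
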